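# Density Level Set Clustering on Unknown Subanalytic Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-based clusters are usually defined relative to a known reference measure. We consider noise-free data on unknown strata of several dimensions, which may cross, touch, and have singularities. If the strata are compact and subanalytic and the densities on them lie in $L^p$ for some $p>1$, we construct level set estimates whose local error bounds are those for a known reference measure, up to logarithmic factors. For thick distributions with finitely many peaks, this gives almost sure recovery of the number of peaks, of all split levels, and, under a condition on tied splits, of all clusters. These conclusions hold without further assumptions for subanalytic generative models, such as ReLU networks fed with uniform noise. Under thickness and separation exponents, the merge height of two points is estimated at a rate governed by the dimension in which they merge. The algorithm examines quasi-polynomially many sets. Finally, we show that analyticity cannot be replaced by smoothness: on unions of two $C^\infty$ surfaces no estimator of the split level is consistent, even for two thick, well separated clusters.

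**Keywords:** Clustering, Density Level Sets, Singular Measures, Subanalytic Sets

## 1. Introduction

Following Hartigan (1975), the clusters of a distribution $P$ are the connected components of the level sets of its density. Steinwart (2011) made this definition independent of the version of the density, and showed that the first split of the cluster tree can be learned under a thickness assumption. Rates followed in Steinwart (2015), and further splits were treated by Steinwart et al. (2023). In these works the reference measure $\mu$ is known. Steinwart (2011) ends by asking whether his theory extends to the generalized densities of Rinaldo and Wasserman (2010), which allow $P$ to charge sets of lower dimension.

The natural reference measure is then the surface measure of sets that the learner does not know. On a single smooth manifold this causes little trouble, since all small balls have nearly the same surface measure. Where two surfaces cross, however, every small ball sees the *sum* of their densities. The crossing is a zero set, yet it appears as a ridge that may join distinct clusters. If the surfaces separate like the $k$th power of the distance from their intersection, balls of radius $\delta$ see a ridge of width $\delta^{1/k}$. Removing it from the estimate then costs most of the spatial resolution.

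Earlier work avoids this situation. Rinaldo and Wasserman (2010) assume disjoint pieces, and their density is infinite on those of lower dimension. Balakrishnan et al. (2013) and Jiang (2017) consider one smooth manifold. Closest to us is Chen (2019), who orders points by dimension first and by density second. He proves integrated and topological consistency when the closure of each part of constant dimension is a smooth manifold carrying a Morse density. Thomann et al. (2015) define clusters for mixed dimensions axiomatically, without an estimator. Outside clustering, Aamari and Berenfeld (2024) and Martinez et al. (2026) learn features of stratified spaces, such as the dimensions of the strata. Pointwise density estimates on unknown supports are available for manifolds of positive reach (Berenfeld and Hoffmann, 2021), while Boricaud and Buet (2025) handle singular sets by passing to a weak loss.

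We answer Steinwart's question positively for subanalytic strata and negatively for smooth ones. Our main result, Theorem 9, shows that for unknown compact subanalytic strata with $L^p$ densities, $p>1$, one obtains the two level set inclusions on which the theory for known $\mu$ rests. The error increases only by a logarithmic factor. We assume neither continuity, nor positive reach, nor transversality. For thick distributions with finitely many peaks, Theorem 10 then recovers all split levels and, under a condition on ties, all clusters. Corollary 11 verifies these assumptions for subanalytic generative models. Under thickness and separation exponents, Theorem 12 estimates merge heights with the exponent of Steinwart (2015), with the ambient dimension replaced by the dimension in which the merge occurs. Theorem 13 shows that for $C^\infty$ strata even consistency is impossible.

The method replaces balls by very thin test sets, and $\mu$ by the Minkowski content of a test set at a scale below every power of $1/n$. Thin test sets were used for detection by Arias-Castro et al. (2006) and for stratification by Aamari and Berenfeld (2024). Minkowski content was used to estimate areas by Cuevas et al. (2007). We combine two observations. First, at this scale the content bounds the unknown surface measure of *every* set, apart from a negligible part of the strata. Second, the strata can be fitted at this scale using only polylogarithmically many bits.

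Section 2 defines level sets, clusters, and thickness. Section 3 contains the algorithm and the results, and Section 4 discusses their limitations. The proofs are in the appendix.

## 2. Preliminaries: Generalized level sets, strata, and clusters

Throughout, $P$ is a Borel probability measure on $X:=[0,1]^d$. We write $B(x,r)$ for closed Euclidean balls and $T_r(E):=\{y\in\mathbb R^d:d(y,E)\le r\}$. Moreover, $\mathcal H^m$ is the $m$-dimensional Hausdorff measure, $\omega_m$ is the volume of the unit ball of $\mathbb R^m$, and $\varphi(\rho):=\rho/(1+\rho)$. Fractions with numerator zero are zero.

### 2.1. Level sets without a reference measure

The next definition combines the order of Chen (2019) with the insensitivity to zero sets required by Steinwart (2011). It applies to every $P$.

**Definition 1** *For Borel sets $E,U\subset\mathbb R^d$ and $x\in X$, let*
$$\ell(E):=\sum_{m=0}^d\frac{P(E)}{P(E)+\mathcal H^m(E)},\qquad \lambda(U):=\sup_{E\subset U}\ell(E),\qquad u(x):=\inf_{r>0}\lambda(B(x,r)).$$
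*The generalized level sets of $P$ are $M_t:=\{x\in X:u(x)\ge t\}$.*

The function $u$ is upper semi-continuous with values in $[0,d+1/2]$, so each $M_t$ is compact. The level $d-m+\varphi(\rho)$ represents density $\rho$ in dimension $m$, in the following sense.

**Lemma 2** *Let $U\subset\mathbb R^d$ be a Borel set.*

*i) For $m\in\{0,\dots,d\}$ and $\rho\in(0,\infty)$, we have $\lambda(U)\le d-m+\varphi(\rho)$ if and only if $P\le\rho\mathcal H^m$ on $U$.*

*ii) If $U$ is compact and meets $X$, then $\lambda(U)\le\max_{U\cap X}u$.*

### 2.2. Analytic strata

By subanalytic we always mean globally subanalytic. The compact subanalytic sets are the images of compact real analytic manifolds under analytic maps. They include all compact semialgebraic sets, and they may have boundaries, cusps, and self-intersections of any finite order of contact.

**Definition 3** *We say that $P$ has analytic strata if $P=P_0+\dots+P_d$ with $P_m=h_m\mathcal H^m|_{S_m}$, where $S_m\subset X$ is compact and subanalytic, $\dim S_m\le m$, and $h_m\in L^p(\mathcal H^m|_{S_m})$ for some $p>1$.*

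No further regularity of the $h_m$ is required. For such $P$ and $t=d-m+\varphi(\rho)$ with $\rho\in(0,\infty)$, Lemma 2 gives
$$M_t=\bigcap_{0<\rho'<\rho}\operatorname{supp}\big(P_0+\dots+P_{m-1}+\mathbf 1_{\{h_m\ge\rho'\}}P_m\big).\tag{1}$$
If $P$ has a Lebesgue density, these are the level sets of Steinwart (2011), made left-continuous in $\rho$. This changes neither split levels nor clusters. In general, the sets with $t<1$ contain all lower-dimensional parts, as in Rinaldo and Wasserman (2010), and those with $t>1$ resolve the clusters inside these parts.

**Lemma 4** *Let $G:[0,1]^{d'}\to X$ be subanalytic, and let $\nu$ be a probability measure with a bounded Lebesgue density on $[0,1]^{d'}$. Then the image of $\nu$ under $G$ has analytic strata.*

For example, $G$ may be any network composed of affine maps, ReLU, $\tanh$, and softmax layers.

### 2.3. Clusters and thickness

Two points are *$\tau$-connected* in a set if they are joined by a finite chain in that set with steps shorter than $\tau$. As in Eldridge et al. (2015), the *merge height* $t(x,y)$ is the largest $t$ for which $x$ and $y$ lie in the same connected component of $M_t$. The maximum exists because decreasing intersections of compact connected sets are connected.

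**Definition 5** *A peak of height $t>0$ is a connected component of $M_t$ on which $u=t$. Suppose that $P$ has finitely many peaks $K_1,\dots,K_N$, of heights $t_1,\dots,t_N$. For $i\ne j$ and any $y_i\in K_i$, $y_j\in K_j$, we define the split levels and clusters by*
$$t_{ij}:=t(y_i,y_j),\qquad A^*_{ij}:=\{x\in X:t(x,y_i)>t_{ij}\}.$$
*The cluster tree is binary if no three distinct peaks satisfy $t_{ij}=t_{il}=t_{jl}$.*

Thus $A^*_{ij}$ is the maximal cluster that contains $K_i$ but not $K_j$. At a binary first split we obtain the two clusters of Steinwart (2011). The effect of horizontal errors is measured by
$$e(\tau):=\max_{i\neq j}\Big(\sup\{t:K_i\text{ and }K_j\text{ are }4\tau\text{-connected in }M_t\}-t_{ij}\Big),$$
where $e:=0$ if $N=1$.

**Lemma 6** *For $t>0$, every component of $M_t$ contains a peak. If there are finitely many peaks, then $t_{ij}<\min\{t_i,t_j\}$ for $i\ne j$, and $e(\tau)\to0$ as $\tau\to0$.*

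**Definition 7** *Let $\mathcal Z$ be a finite family of non-empty compact subanalytic subsets of $X$. A ball $B(y,2r)$ with $y\in X$ is a patch of level $t$ and size $s>0$ if $r\ge s$ and there are $Z\in\mathcal Z$ and $\rho>0$ such that, with $m:=\dim Z$,*
$$d-m+\varphi(\rho)\ge t,\qquad P\ge\rho\mathcal H^m\text{ on }Z\cap B(y,2r),\qquad P(Z\cap B(y,r))\ge s.$$
*Let $\psi(s)\to0$ as $s\to0$. We call $P$ $\psi$-thick if there is a $\mathcal Z$ such that, for all small $s$ and all $x$ with $u(x)>\psi(s)$, the ball $B(x,\psi(s))$ contains a patch of level $u(x)-\psi(s)$ and size $s$.*

The thickness assumption of Steinwart (2011) provides such patches at the levels it covers, with $\mathcal Z=\{X\}$ and a power function $\psi$. We require them at all levels because we estimate the whole tree. The slack in the level allows for pointed peaks.

## 3. The algorithm and its consistency

Our substitute for the reference measure is the Minkowski content at scale $\eta$,
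$$\mathcal M^m_\eta(E):=\frac{\mathcal H^d(T_\eta(E))}{\omega_{d-m}\,\eta^{d-m}},$$
which can be computed without knowing the strata. The next lemma holds uniformly over all Borel sets, however complicated.

**Lemma 8** *Let $Z\subset X$ be compact and subanalytic with $\dim Z\le m\le d$. There is a $c>0$ such that, for every small $\eta>0$, there is a Borel set $Z_\eta\subset Z$ with $\mathcal H^m(Z_\eta)\le\eta^c$ for which all Borel sets $E\subset Z$ satisfy*

*i) $\mathcal H^m(E\setminus Z_\eta)\le(1+\eta^c)\mathcal M^m_\eta(E)$,*

*ii) $\mathcal M^m_\eta(E)\le\mathcal H^m(Z\cap T_{2\eta}(E))+\eta^c$.*

For sample size $n\ge3$ we put $\eta:=\exp(-(\ln n)^2)$ and $k:=\lceil(\ln n)^3\rceil$. Consider the trigonometric polynomials $\pi:\mathbb R^d\to\mathbb R^d$ of degree at most $k$ in each variable whose real coefficients lie in $2^{-k}\mathbb Z\cap[-k,k]$. Let $\mathcal A_n$ consist of all sets
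$$T_{\eta^2}\big(\pi_1(\mathbb R^d)\cup\dots\cup\pi_k(\mathbb R^d)\big)$$
built from such polynomials. The family $\mathcal E_n$ of *test sets* consists of all $A\cap B(y,r)$ with $A\in\mathcal A_n$, $y\in X\cap n^{-3}\mathbb Z^d$, and $r\in(0,2]\cap n^{-3}\mathbb Z$. Counting coefficients gives
$$V_n:=\ln(2n^2|\mathcal E_n|)=O(k^{d+2})=O\big((\ln n)^{3d+6}\big).$$

Let $D$ be the empirical measure of $n$ independent observations from $P$, and let $\sigma_n:=\sqrt{V_n/n}$. We define
$$\hat p(E):=\big(\sqrt{D(E)}-2\sigma_n\big)_+^2,\qquad \hat\ell(E):=\sum_{m=0}^d\frac{\hat p(E)}{\hat p(E)+\mathcal M^m_\eta(E)}-\frac{d+1}n,$$
and, for $x\in X$ and $\tau\in(0,1]$,
$$\hat u_\tau(x):=\max\big(\{0\}\cup\{\hat\ell(E):E\in\mathcal E_n,\ E\subset B(x,\tau)\}\big).\tag{2}$$
This estimate uses no information about $P$ or $\mathcal Z$.

**Theorem 9** *Let $P$ have analytic strata and let $\mathcal Z$ be as in Definition 7. There is an $n_0$, depending only on $\mathcal Z$, the $S_m$, $p$, and a bound on the norms $\|h_m\|_p$, such that for $n\ge n_0$ the following hold with probability at least $1-n^{-2}$, simultaneously for all $x\in X$ and $\tau\in(0,1]$.*

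*i) $\hat u_\tau(x)\le\max_{B(x,\tau)\cap X}u$.*

*ii) If $Z\in\mathcal Z$ has dimension $m$, $y\in X$, $r>0$, $B(y,r+n^{-2})\subset B(x,\tau)$, and $q:=P(Z\cap B(y,r))>0$, then*
$$\hat u_\tau(x)\ge d-m+\frac{q}{q+\mathcal H^m(Z\cap B(y,r+n^{-2}))}-8(d+1)\sqrt{\frac{V_n}{nq}}.$$

*iii) If $B(x,\tau)$ contains a patch of level $t$ and size $s\ge1/n$, then*
$$\hat u_\tau(x)\ge t-9(d+1)\sqrt{\frac{V_n}{ns}}.$$

A learner who knew $Z$ would divide $D(Z\cap B)$ by $\mathcal H^m(Z\cap B)$. The usual uniform bound on the resulting relative error is of order $\sqrt{\ln n/(nq)}$. Part *ii)* has the same form, with $V_n$ in place of $\ln n$. Part *i)* shows that crossings and tangencies create no false ridges. Their order of contact affects only $n_0$.

We write $L_t:=\{x\in X:\hat u_\tau(x)\ge t\}$. By a *component* of $L_t$ we always mean a $2\tau$-connected component. Let $\hat t_\tau(x,y)$ be the largest $t$ for which $x$ and $y$ lie in the same component of $L_t$. The following algorithm discards short-lived components, as in Steinwart (2011) and Chazal et al. (2013).

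**Algorithm 3.1** Estimate the cluster tree from thin test sets

**Require:** A data set $D$, and numbers $\tau\in(0,1]$ and $\Delta>0$.

1. Compute $\hat u:=\hat u_\tau$ by (2).
2. Call $x$ a *summit* if $\hat u(x)>0$ and $x$ maximizes $\hat u$ on its component of $L_{\hat u(x)-2\tau}$. Call two summits equivalent if they have the same value and the same component.
3. Choose one summit from each equivalence class, giving $x_1,\dots,x_{\hat N}$.
4. For $i\ne j$, let $\hat t_{ij}:=\hat t_\tau(x_i,x_j)$. Let $B_{ij}$ be the component of $L_{\hat t_{ij}+\Delta}$ containing $x_i$, or $\emptyset$ if there is none.

**Return:** $\hat N$, the levels $\hat t_{ij}$, and the sets $B_{ij}$.

**Theorem 10** *Let $P$ have analytic strata, be $\psi$-thick, and have $N<\infty$ peaks. Run Algorithm 3.1 with $\tau_n\to0$ and $\Delta_n\to0$ such that eventually $\tau_n\ge\max\{\psi(n^{-1/2}),n^{-1/5}\}$ and $\Delta_n>2\tau_n$. Then almost surely $\hat N=N$ for all large $n$, and, for a suitable numbering and all $i\ne j$, the following hold.*

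*i) Eventually $-2\tau_n\le\hat t_{ij}-t_{ij}\le e(\tau_n)$. In particular, $\hat t_{ij}\to t_{ij}$.*

*ii) Suppose that the tree is binary, or that eventually $\Delta_n>2\tau_n+e(\tau_n)$. Then $B_{ij}\to A^*_{ij}$ in Hausdorff distance, and*
$$\limsup_{n\to\infty}P(B_{ij}\vartriangle A^*_{ij})\le P\big(\overline{A^*_{ij}}\cap\{u=t_{ij}\}\big).$$

For subanalytic generative models, one choice of parameters always works. Here $\log^*n$ is the number of times $\ln$ must be applied to $n$ to obtain a value at most one.

**Corollary 11** *In Lemma 4, suppose that the density of $\nu$ is also subanalytic, for instance constant, and let $P$ be the image of $\nu$. Then $P$ has finitely many peaks. With $\tau_n:=1/\log^*n$ and $\Delta_n:=1/\log^*\log^*n$, all conclusions of Theorem 10 hold, and $P(B_{ij}\vartriangle A^*_{ij})\to0$ almost surely.*

To obtain rates, we choose $\tau$ by the method of Lepski (1990). Fix $x,y\in X$ and $\gamma\in(0,1]$, write $\hat t_\tau:=\hat t_\tau(x,y)$, and put
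$$\hat m:=d-\lfloor\hat t_{1/\ln n}\rfloor,\qquad w(\tau):=\sigma_n\tau^{-\hat m/(2\gamma)}\ln n.$$
Let $\mathcal T$ be the set of powers of $1/2$ in $[1/n,1/\ln n]$ with $w(\tau)\le1$. Let $\hat\tau$ be the largest $\tau\in\mathcal T$ such that $|\hat t_\tau-\hat t_{\tau'}|\le2w(\tau')$ for all smaller $\tau'\in\mathcal T$. If $\mathcal T$ is empty, put $\hat\tau:=1$.

**Theorem 12** *Let $P$ have analytic strata. Suppose that $t^*:=t(x,y)<\min\{u(x),u(y)\}$, and that $t^*=d-m+\varphi(\rho^*)$ with $\rho^*\in(0,\infty)$. Assume that there are $\mathcal Z$ and $c,\kappa>0$ such that, for all small $\tau$,*

*a) $x$ and $y$ are not $\tau$-connected in $M_{t^*+c\tau^\kappa}$,*

*b) for every $z\in M_{t^*}$, the ball $B(z,\tau)$ contains a patch of level $t^*-c\tau^\kappa$ and size $\tau^{m/\gamma}/c$.*

*Then there is a $C$ such that, for all large $n$, with probability at least $1-n^{-2}$,*
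$$|\hat t_{\hat\tau}-t^*|\le C\ln n\,\Big(\frac{V_n}n\Big)^{\frac{\gamma\kappa}{2\gamma\kappa+m}}.$$

Conditions *a)* and *b)* correspond to the separation exponent $\kappa$ and the thickness order $\gamma$ of Steinwart (2015), whose exponent for Lebesgue densities is $\gamma\kappa/(2\gamma\kappa+d)$. Of these quantities, our rule needs only $\gamma$.

For an example, let $P=\sum_ig_i\mathcal H^{m_i}|_{Z_i}$. Here the $Z_i$ are finitely many distinct compact connected analytic submanifolds of dimensions $m_i\ge1$, and the $g_i$ are positive and $\alpha$-Hölder continuous with $\alpha\le1$. Two of the $Z_i$ of equal dimension meet in a zero set. Hence, on the support,
$$u(z)=\max_{i:\,z\in Z_i}\big(d-m_i+\varphi(g_i(z))\big).$$
Small balls centered on the $Z_i$ are patches, so *b)* holds for $\gamma=1$ and every $\kappa\le\alpha$.

If $Z_i$ and $Z_j$ meet, Łojasiewicz's inequality gives $d(z,Z_i\cap Z_j)\le Cd(z,Z_j)^\theta$ on $Z_i$ for some $\theta\in(0,1]$. Two points of $M_t$ at a small distance $\tau$ are therefore joined by a path in $M_{t-C'\tau^{\alpha\theta}}$, and *a)* holds with $\kappa=\alpha\theta$. For transversal intersections we have $\theta=1$. We then obtain the exponent $\alpha/(2\alpha+m)$ known for Hölder densities on $\mathbb R^m$ (Wang et al., 2019).

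Suppose next that all $m_i$ equal $m$ and that the $g_i$ are restrictions of one $\alpha$-Hölder function. For $\tau=(V_n/n)^{1/(2\alpha+m)}$, Theorem 9 bounds $|\hat u_\tau-u|$ by $C(V_n/n)^{\alpha/(2\alpha+m)}$ on the entire support, whatever the order of contact.

Our last result shows that thickness does not suffice if the strata are merely smooth.

**Theorem 13** *There is a family $\mathcal P$ of distributions on $[0,1]^3$ with the following properties.*

*i) Each $P\in\mathcal P$ is supported on the union of two $C^\infty$ graphs over $[0,1]^2$. Its $\mathcal H^2$-density is piecewise smooth and bounded away from $0$ and $\infty$.*

*ii) Each $P\in\mathcal P$ has exactly two peaks, which contain $(0,0,0)$ and $(1,0,0)$, and its two clusters have distance at least $1/3$. If the smooth pieces are admitted as members of $\mathcal Z$, then $P$ is $\psi$-thick for $\psi(s)=C\sqrt s$, with $C$ independent of $P$.*

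*iii) No sequence of estimators converges in probability to $t_{12}$ for all $P\in\mathcal P$.*

## 4. Discussion

For subanalytic strata with $L^p$ densities, not knowing the reference measure costs a logarithmic factor in the local error bounds. For smooth strata it can make the split level impossible to learn. The positive results have the following limitations.

- The family $\mathcal E_n$ has quasi-polynomial size in fixed dimension, so the algorithm is not practical.
- The observations must be exact, and $n_0$ is not uniform over the strata.
- Theorem 12 concerns the merge height of given points. We prove neither a matching lower bound nor rates for the sets $B_{ij}$.

The following questions remain open.

- Can the bounds of Theorem 9 be attained in polynomial time?
- What is the best rate when the observations carry noise of size $n^{-a}$? Here the order of contact should enter the exponent.
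- Does Corollary 11 extend to Gaussian latent variables?

## Appendix A. Proofs related to level sets and clusters

**Proof of Lemma 2** *i).* Suppose that $P(E)>\rho\mathcal H^m(E)$ for some $E\subset U$. Then $P(E)>0$ and $\mathcal H^j(E)=0$ for $j>m$, so $\ell(E)>d-m+\varphi(\rho)$. Conversely, let $P\le\rho\mathcal H^m$ on $U$, and let $E\subset U$ satisfy $P(E)>0$. Then $\mathcal H^m(E)>0$, so $\mathcal H^j(E)=\infty$ for $j<m$. This gives $\ell(E)\le d-m+\varphi(\rho)$.

*ii).* Let $t=d-m+\varphi(\rho)>\max_{U\cap X}u$. By *i)*, finitely many balls on which $P\le\rho\mathcal H^m$ cover $U\cap X$. The inequality therefore holds on $U$, and $\lambda(U)\le t$. Such levels $t$ are dense in $(0,d+1)$. ■

**Proof of Lemma 6** Let $x$ maximize $u$ on a component of $M_t$. The component of $x$ in $M_{u(x)}$ lies in the former component, and hence it is a peak. Distinct peaks are disjoint. If $t_i\le t_j$, then $K_i$ is a component of $M_{t_i}$ that misses $K_j$, so $t_{ij}<t_i$.

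For $t\in(t_{ij},t_i]$, the two peaks lie in different components of the compact set $M_t$. Thus $M_t$ is the union of two disjoint compact sets that separate them. For small $\tau$, the peaks are then not $4\tau$-connected in $M_t$ or in any higher level set. This shows $e(\tau)\to0$. ■

## Appendix B. Proofs related to subanalytic sets

The subanalytic sets form the o-minimal structure $\mathbb R_{\rm an}$. We use *definable* for the larger o-minimal structure $\mathbb R_{\rm an,exp}$. We write $\exp_j$ and $\ln_j$ for $j$-fold iterates, and use the following known facts.

**(F1)** Every compact subanalytic $Z$ is the image of a compact analytic manifold of dimension $\dim Z$ under an analytic map. This is Hironaka's theorem, see Bierstone and Milman (1988, Theorem 0.1).

**(F2)** Both structures are closed under first-order definitions. Their sets have finite partitions into connected $C^2$ cells on which given functions of the structure are $C^2$, and this holds uniformly in parameters. Moreover, $\dim(\overline W\setminus W)<\dim W$ for non-empty $W$ (van den Dries and Miller, 1996).

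**(F3)** A positive function $f$ satisfies $f(s)\ge s^a$ for some $a$ and all small $s>0$ if it is subanalytic. It satisfies $f(s)>1/\exp_j(1/s)$ for some $j$ and all small $s$ if it is definable (van den Dries and Miller, 1994, 1996). By monotonicity and inversion, a definable function tending to $0$ as $s\to0$ is eventually at most $1/\ln_j(1/s)$ for some $j$.

**(F4)** If $W$ is subanalytic with $\dim W\le m$, then $W\cap B(x,R)$ can be covered by $C(R/r)^m$ balls of radius $r$, for all $x$ and $0<r\le R$. The constant is uniform in subanalytic families (Yomdin and Comte, 2004, Chapter 5).

**(F5)** In a subanalytic family of bounded sets of dimension at most $m$, the $\mathcal H^m$-measure is a definable function of the parameter (Comte et al., 2000).

Constants $C$ may change from line to line.

**Proof of Lemma 4** It suffices to treat the Lebesgue measure. Up to a zero set, the cube is a finite union of disjoint open subanalytic sets $U$ on which $G$ is $C^1$ of constant rank. Fix one of them, with rank $m$. Then $S:=\overline{G(U)}$ is subanalytic of dimension $m$. By (F4), the fibers of $G|_U$ have uniformly bounded $\mathcal H^{d'-m}$-measure. If $J>0$ is the $m$-dimensional Jacobian, the coarea formula gives
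$$\int_{U\cap G^{-1}(E)}J\le C\mathcal H^m(E\cap S).$$
So the image of the Lebesgue measure on $U$ has a density $h$ with respect to $\mathcal H^m|_S$.

Let $U_s:=\{z\in U:d(z,\partial U)\ge s\}$. For some $a>0$ and all small $s$, we have $J\ge s^a$ on $U_s$ by (F3). The volume of $U\setminus U_s$ is at most $Cs$ by (F4). Hence $h=h'+h''$ with non-negative summands satisfying $h'\le Cs^{-a}$ and $\int h''\le Cs$. Where $h>2Cs^{-a}$, we have $h\le2h''$. It follows that $\int_{\{h>b\}}h\le Cb^{-1/a}$ for large $b$, and so $h\in L^p$ for $1<p<1+1/a$. ■

**Proof of Lemma 8** If $m=0$ or $Z=\emptyset$, then $Z$ is finite and we take $Z_\eta:=\emptyset$. Otherwise, (F2) gives a non-empty compact subanalytic $Y\subset Z$ with $\dim Y\le m-1$ such that $Z\setminus Y$ is an $m$-dimensional $C^2$ submanifold, possibly empty. Denote its tangent spaces by $\mathrm{Tan}_x$.

Following the description of reach in Federer (1959), let $r(s)$ be the largest $r\le1$ such that
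$$2r\,d(z-x,\mathrm{Tan}_x)\le|z-x|^2\qquad\text{for all }x,z\in Z\text{ with }d(x,Y)\ge s.\tag{3}$$
This function is subanalytic, and it is positive by Taylor's formula and compactness. So $r(s)\ge s^a$ for some $a\ge1$ and all small $s$. Put
$$s:=\eta^{1/(2a)},\qquad Z_\eta:=\{x\in Z:d(x,Y)<s\},$$
so that $r(s)\ge\sqrt\eta$.

By (F4), $Y$ is covered by $Cs^{1-m}$ balls of radius $s$. Applying (F4) to $Z$ in the doubled balls, we cover $Z_\eta$ by $Cs\delta^{-m}$ balls of radius $\delta$, for any $\delta\le s$. Letting $\delta\to0$, and then taking $\delta=\eta$, gives
$$\mathcal H^m(Z_\eta)\le Cs,\qquad\mathcal M^m_\eta(Z_\eta)\le Cs.\tag{4}$$

Now let $x\in Z\setminus Z_\eta$ and $v\perp\mathrm{Tan}_x$ with $|v|\le\eta$. For $z\in Z$, inequality (3) yields
$$|x+v-z|^2\ge|v|^2+(1-\sqrt\eta)|z-x|^2.$$
Thus $x$ is the unique point of $Z$ nearest to $x+v$, and the map $(x,v)\mapsto x+v$ is injective. By (3), the second fundamental form at $x$ has norm at most $\eta^{-1/2}$. The Jacobian of the map therefore lies between $(1-\sqrt\eta)^m$ and $(1+\sqrt\eta)^m$. For Borel $F\subset Z\setminus Z_\eta$, let $\Phi(F)$ be the set of all such $x+v$ with $x\in F$. The area formula gives
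$$(1-\sqrt\eta)^m\mathcal H^m(F)\le\frac{\mathcal H^d(\Phi(F))}{\omega_{d-m}\eta^{d-m}}\le(1+\sqrt\eta)^m\mathcal H^m(F).\tag{5}$$

Fix $c\in(0,1/(2a))$. Assertion *i)* follows from (5) and $\Phi(E\setminus Z_\eta)\subset T_\eta(E)$.

For *ii)*, let $y\in T_\eta(E)$, and let $x\in Z$ be nearest to $y$. Then $|y-x|\le\eta$ and $x\in T_{2\eta}(E)$. Either $x\in Z_\eta$ or $y-x\perp\mathrm{Tan}_x$. Hence
$$T_\eta(E)\subset T_\eta(Z_\eta)\cup\Phi\big((Z\setminus Z_\eta)\cap T_{2\eta}(E)\big).$$
Now (4), (5), and $\mathcal H^m(Z)<\infty$ give the assertion. ■

**Lemma 14** *Let $Z\subset X$ be non-empty, compact, and subanalytic. For all large $n$ there is an $A\in\mathcal A_n$ with $Z\subset A\subset T_{2\eta^2}(Z)$.*

**Proof of Lemma 14** Cover the manifold in (F1) by finitely many closed coordinate cubes, and parametrize each cube by cosines. After adding dummy variables, we have $Z=\bigcup_if_i(\mathbb R^d)$ for finitely many analytic periodic maps $f_i:\mathbb R^d\to\mathbb R^d$. Their Fourier coefficients decay exponentially. Truncating at degree $k$ and rounding the coefficients gives admissible polynomials with uniform error at most $Ce^{-ck}+C(2k+1)^d2^{-k}$. For large $n$ this is at most $\eta^2$, and there are at most $k$ maps. We repeat one of the polynomials to obtain exactly $k$. ■

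## Appendix C. Proofs related to the level estimates

**Proof of Theorem 9** The Kullback–Leibler divergence between Bernoulli laws with parameters $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. By Chernoff's bound and a union bound, with probability at least $1-n^{-2}$ we therefore have $|\sqrt{D(E)}-\sqrt{P(E)}|\le\sigma_n$ for all $E\in\mathcal E_n$. Since $\sigma_n^2\ge1/n$, this implies
$$\big(\sqrt{P(E)}-3\sigma_n\big)_+^2\le\hat p(E)\le\big(P(E)-1/n\big)_+.\tag{6}$$
The rest of the proof is deterministic. We repeatedly use $n\eta^c\to0$ for every $c>0$, and we write $\mathcal M^j:=\mathcal M^j_\eta$.

*i).* Apply Lemma 8 to $S_j$ in dimension $j$. Let $P'_j$ be the restriction of $P_j$ to $\{h_j\le\eta^{-1/2}\}\setminus(S_j)_\eta$. By Hölder's and Markov's inequalities,
$$(P_j-P'_j)(X)\le\|h_j\|_p\,\eta^{c(1-1/p)}+\|h_j\|_p^p\,\eta^{(p-1)/2}.$$
For large $n$ these errors sum to at most $1/n$, and (6) gives $\hat p(E)\le\sum_jP'_j(E)$.

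For $i<j$, the quantity $\mathcal M^j$ is a constant multiple of $\eta^{j-i}\mathcal M^i$. Lemma 8 therefore shows
$$P'_j(E)\le2\eta^{-1/2}\mathcal M^j(E)\le C\eta^{1/2}\mathcal M^i(E).\tag{7}$$

Fix $E\in\mathcal E_n$ and a level $t=d-m+\varphi(\rho)>\lambda(E)$ with $\rho\in(0,\infty)$. By Lemma 2, $P\le\rho\mathcal H^m$ on $E$. Hence $P'_j(E)=0$ for $j<m$, and Lemma 8 gives $P'_m(E)\le\rho(1+1/n)\mathcal M^m(E)$. Together with (7) we obtain
$$\hat p(E)\le\frac{\mathcal M^i(E)}{2n}\quad\text{for }i<m,\qquad\hat p(E)\le\Big(\rho+\frac\rho n+\frac1{2n}\Big)\mathcal M^m(E),$$
for all $n$ above a threshold that does not depend on $E$ or $t$.

The fractions in $\hat\ell(E)$ with index below $m$ are thus at most $1/n$. The fraction with index $m$ is at most $\varphi(\rho)+1/n$, since $\varphi$ is concave with $\varphi'(\rho)=(1+\rho)^{-2}$. The other $d-m$ fractions are at most one. So $\hat\ell(E)\le t$, and letting $t$ decrease gives $\hat\ell(E)\le\lambda(E)$. Part *ii)* of Lemma 2 completes the argument.

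*ii).* We may assume $\theta:=\sigma_n/\sqrt q<1/6$, since otherwise the claimed bound is negative. Choose $A$ by Lemma 14, and choose a grid ball $B'$ with
$$B(y,r)\subset B'\subset B\big(y,r+(2\sqrt d+1)n^{-3}\big).$$
For large $n$, the test set $E:=A\cap B'$ satisfies $Z\cap B(y,r)\subset E\subset B(x,\tau)$. By (6), $\hat p(E)\ge q(1-6\theta)$.

Put $F:=Z\cap T_{2\eta^2}(B')$ and $\eta':=\eta+2\eta^2$, so that $T_\eta(E)\subset T_{\eta'}(F)$. For $j\ge m$, let $H_j:=\mathcal H^j(Z\cap B(y,r+n^{-2}))$. Lemma 8 at scale $\eta'$ gives, for large $n$ and uniformly in $y$ and $r$,
$$\mathcal M^j(E)\le(1+2\eta)^d\Big(\mathcal H^j(Z\cap T_{2\eta'}(F))+(\eta')^c\Big)\le H_j+\frac1n.$$
Since $1/n\le1/(nq)\le\theta$, the $j$th fraction in $\hat\ell(E)$ is at least
$$\frac{q(1-6\theta)}{q+H_j+1/n}\ge\frac q{q+H_j}-7\theta.$$
We have $H_j=0$ for $j>m$. Summing over $j\ge m$ and subtracting $(d+1)/n\le(d+1)\theta$ gives the assertion.

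*iii).* Let $B(y,2r)$, $Z$, $m$, and $\rho$ be as in Definition 7. Since $r\ge1/n$, there are $n$ disjoint shells of width $n^{-2}$ between the radii $r$ and $2r$. One of them, with inner radius $r'$ say, meets $Z$ in $\mathcal H^m$-measure at most $\mathcal H^m(Z)/n$. For $q:=P(Z\cap B(y,r'))\ge s$ we obtain
$$\mathcal H^m(Z\cap B(y,r'+n^{-2}))\le q/\rho+\mathcal H^m(Z)/n.$$
The fraction in *ii)*, applied with radius $r'$, is therefore at least $\varphi(\rho)-\mathcal H^m(Z)/(ns)$. As $ns\ge1$ and $V_n\to\infty$, the subtracted term is at most $\sqrt{V_n/(ns)}$ for large $n$. ■

## Appendix D. Proofs related to consistency and rates

By part *i)* of Theorem 9, each point of $L_t$ is within distance $\tau$ of a point of $M_t$. Moving the points of a chain gives the following fact.

**(C)** If $z$ and $y$ lie in one component of $L_t$, then any $z'\in M_t\cap B(z,\tau)$ and $y'\in M_t\cap B(y,\tau)$ are $4\tau$-connected in $M_t$.

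**Proof of Theorem 10** By the Borel–Cantelli lemma, almost surely the conclusions of Theorem 9 hold for all large $n$. We drop the index $n$ and write $\varepsilon:=2\tau$. Apply part *iii)* with $s=n^{-1/2}$. Since eventually $9(d+1)\sqrt{V_n}\,n^{-1/4}\le n^{-1/5}$, thickness gives $\hat u\ge u-\varepsilon$ on $X$. Thus $M_t\subset L_{t-\varepsilon}$ for all $t$.

For $t>0$, call $z\in L_t$ *attached to $K_i$ at level $t$* if $K_i\subset M_t$ and $B(z,\tau)$ meets the connected component of $M_t$ containing $K_i$. Attachment persists at lower positive levels. We have three further facts.

(A1) Every $z\in L_t$ is attached to some peak at level $t$, by Lemma 6.

(A2) If $z$ is attached to $K_i$ at level $t$, then $z$ and $K_i$ lie in one component of $L_{t-\varepsilon}$.

(A3) If points of one component of $L_t$ are attached at level $t$ to $K_i$ and $K_l$ with $i\ne l$, then $t\le t_{il}+e(\tau)$, by (C).

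*The number of peaks.* By Lemma 6 we may assume that $t_i-2\varepsilon$ is positive and exceeds $t_{il}+e(\tau)$ for all $l\ne i$. Let $W_i$ be the component of $L_{t_i-2\varepsilon}$ containing $K_i$. By (A3), no point of $W_i$ is attached to another peak at a level $\ge t_i-2\varepsilon$. The $W_i$ are disjoint. Indeed, if $W_i$ met $W_l$ with $t_i\le t_l$, then $K_l\subset W_l\subset W_i$, which we have just excluded.

Let $y_i$ maximize $\hat u$ on $W_i$. Then $\hat u(y_i)\ge t_i-\varepsilon$, so the component of $y_i$ in $L_{\hat u(y_i)-\varepsilon}$ lies in $W_i$. Hence $y_1,\dots,y_N$ are inequivalent summits. By (A1), $y_i$ is attached to $K_i$ at level $\hat u(y_i)$.

Conversely, let $x$ be a summit of value $v$, attached to $K_i$ at level $v$. By (A2), its component $W$ in $L_{v-\varepsilon}$ contains $K_i$. Thus $v\ge t_i-\varepsilon$, which gives $W\subset W_i$ and $v\le\hat u(y_i)$. Now (A2) also gives $y_i\in W$. Hence $v=\hat u(y_i)$, and $x$ is equivalent to $y_i$.

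This proves $\hat N=N$. We number the chosen summits so that $x_i\in W_i$. Then $x_i$ is attached to $K_i$ at level $\hat u(x_i)$.

*i).* The peaks $K_i$ and $K_j$ lie in one component of $L_{t_{ij}-\varepsilon}$, and so do $W_i$ and $W_j$. Hence $\hat t_{ij}\ge t_{ij}-\varepsilon$. The upper bound is trivial if $\hat t_{ij}=0$, and follows from (A3) otherwise.

*ii).* Put $v:=\hat t_{ij}+\Delta$. Then $v>t_{ij}$ and $v\to t_{ij}$. For each fixed $t\in(t_{ij},t_i]$, the component of $M_t$ containing $K_i$ therefore eventually lies in $B_{ij}$. These components increase to $A^*_{ij}$ as $t\searrow t_{ij}$.

We claim that, for large $n$, a point $z\in B_{ij}$ can be attached to $K_l$ at level $v$ only if $l=i$ or $t_{il}>t_{ij}$. For $l\ne i$, (A3) gives
$$t_{il}\ge v-e(\tau)\ge t_{ij}+\Delta-\varepsilon-e(\tau).$$
This proves the claim if $\Delta>\varepsilon+e(\tau)$. In any case it eventually excludes $t_{il}<t_{ij}$. If the tree is binary and $t_{il}=t_{ij}$, then $l=j$ or $t_{jl}>t_{ij}$. For large $n$, (A2) then places $x_i,z,K_l,K_j,x_j$ in one component of $L_{v-\varepsilon}$. This contradicts $v-\varepsilon>\hat t_{ij}$, and the claim follows.

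By the claim and Lemma 6, $M_v\cap B(z,\tau)\subset A^*_{ij}$ for every $z\in B_{ij}$. Consequently,
$$B_{ij}\subset T_\tau(A^*_{ij}),\qquad B_{ij}\cap M_v\subset A^*_{ij}.$$
Together with the inner approximation above, the first inclusion gives Hausdorff convergence. A point that lies in $B_{ij}\vartriangle A^*_{ij}$ for infinitely many $n$ belongs to $\overline{A^*_{ij}}$ and satisfies $u\le t_{ij}$. Since $u\ge t_{ij}$ on $\overline{A^*_{ij}}$, Fatou's lemma gives the last assertion. ■

**Proof of Corollary 11** By Lemma 4, $P$ has analytic strata. The number $P(S_m\cap B(y,r))$ is the volume under the density of $\nu$ over $G^{-1}(S_m\cap B(y,r))$. By (F5), it is definable in $(y,r)$, and so is $\mathcal H^m(S_m\cap B(y,r))$. Their ratio converges almost everywhere to $h_m(y)$ as $r\to0$, by the Besicovitch differentiation theorem. We may therefore take $h_m$ definable.

By (F2), $P_m$ is carried by a definable $m$-dimensional manifold $R_m$, possibly empty, that is open in $S_m$, misses $S_0\cup\dots\cup S_{m-1}$, and on which $h_m$ is positive and continuous. Let $R:=\bigcup_mR_m$. By (1),
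$$u=d-m+\varphi(h_m)\ \text{ on }R_m,\qquad u(x)=\lim_{r\to0}\ \sup_{R\cap B(x,r)}u\ \text{ on }X,\tag{8}$$
where $\sup\emptyset:=0$. Hence $u$ is definable.

*Peaks.* Each $M_t$ has finitely many components, so every peak consists of local maxima of $u$. The set of local maximum values is countable, since each is the supremum of $u$ over a rational ball. It is also definable, and therefore finite. Thus there are finitely many peaks.

*Thickness.* Let $\mathcal Z:=\{S_m:R_m\ne\emptyset\}$. Consider only patches with $S_m\cap B(y,2r)\subset R_m\cap\{h_m\ge\rho\}$. Being such a patch is a definable condition. Let $s(\tau)$ be the supremum of all $s\le1$ such that, whenever $u(x)>\tau$, the ball $B(x,\tau)$ contains such a patch of level $u(x)-\tau$ and size $s$.

Choose a finite $\tau/4$-net in the bounded set $\{(y,u(y)):y\in R\}$. Each of its points $y$ is the center of a patch of radius at most $\tau/4$, level $u(y)-\tau/4$, and positive size. By (8), this shows $s(\tau)>0$. By (F3), $P$ is $\psi$-thick for $\psi(s)=1/\ln_j(1/s)$ with some $j$. Hence eventually $\tau_n\ge\psi(n^{-1/2})$.

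*Ties.* By (F2), each $M_t$ is the union of a bounded number of connected sets that depend definably on $t$. Two points are $4\tau$-connected exactly when they are joined by a chain of these sets with consecutive distances below $4\tau$. So $e$ is definable. By Lemma 6 and (F3), $e(\tau)\le1/\ln_j(1/\tau)$ for some $j$ and all small $\tau$. This gives $\Delta_n>2\tau_n+e(\tau_n)$ eventually.

*Boundaries.* The set $Q:=\overline{A^*_{ij}}\cap\{u=t_{ij}\}$ is definable. If $P(Q)>0$, then $Q$ contains a non-empty open subset $O$ of some $R_m$. Then $t_{ij}>d-m$, and (1) gives $A^*_{ij}\subset S_0\cup\dots\cup S_m$. The set $O$ is open in this union and misses $A^*_{ij}$. This contradicts $O\subset\overline{A^*_{ij}}$, so $P(Q)=0$. ■

**Proof of Theorem 12** We have $x\ne y$, and $M_t$ is finite for $t>d$. Hence $m\ge1$. We work on the event of Theorem 9, with $\tau$ small and $\tau^{m/\gamma}\ge c/n$.

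By *a)* and (C), we have $\hat t_\tau\le t^*+c(4\tau)^\kappa$. By *b)* and part *iii)* of Theorem 9,
$$\hat u_\tau\ge t^*-c\tau^\kappa-C\sigma_n\tau^{-m/(2\gamma)}$$
on the connected component of $M_{t^*}$ containing $x$ and $y$. Therefore
$$|\hat t_\tau-t^*|\le C\big(\tau^\kappa+\sigma_n\tau^{-m/(2\gamma)}\big).\tag{9}$$
Since $t^*$ is not an integer, (9) gives $\hat m=m$ for large $n$. The condition $w(\tau)\le1$ then ensures that (9) holds on $\mathcal T$.

Let $\tau_*$ be the largest power of $1/2$ not exceeding $(V_n/n)^{\gamma/(2\gamma\kappa+m)}$. For large $n$ it belongs to $\mathcal T$. For $\tau\le\tau_*$ in $\mathcal T$, the second term in (9) dominates the first, so $|\hat t_\tau-t^*|\le w(\tau)$. Hence $\hat\tau\ge\tau_*$, and
$$|\hat t_{\hat\tau}-t^*|\le|\hat t_{\hat\tau}-\hat t_{\tau_*}|+|\hat t_{\tau_*}-t^*|\le3w(\tau_*).$$
This is the claimed bound. ■

## Appendix E. Proofs related to smooth strata

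The proof is a diagonal construction of a kind familiar from the theory of discernibility, see Dembo and Peres (1994). Since different surfaces carry mutually singular measures, we also have to randomize the surfaces.

**Proof of Theorem 13** For $\xi_j\in[0,1]$, let
$$F(z):=\sum_{j\ge2}\frac{\xi_jz^j}{2\,j!},\qquad z\in[0,1].$$
Let $f\ge0$ be a smooth convex function on $[0,1]$ with $C^2$-norm at most $1/2$, whose zero set is $[0,a]$ for some $a\in[0,1/2]$. Put $c:=3/10$. Let $g_1:=c$, and let $g_0$ equal $c$ on $(1/3,2/3)$ and $3c$ elsewhere. Draw $(z_1,z_2,b)\in[0,1]^2\times\{0,1\}$ with density $g_b(z_1)$, and let $P_{F,f}$ be the law of
$$\big(z_1,\ z_2,\ F(z_2)+bf(z_2)\big).$$
Let $\mathcal P$ be the family of all these laws.

*i) and ii).* The two graphs coincide for $z_2\le a$, and there the $\mathcal H^2$-density is $(g_0+g_1)/\sqrt{1+(F')^2}$. For $z_2>a$, the density on the graph with label $b$ is $g_b/\sqrt{1+(F'+bf')^2}$. The support thus consists of finitely many graphs over rectangles. On each of them the density is Lipschitz and bounded above and below, with common constants. Small balls centered on these pieces give the asserted thickness.

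On both graphs, $u$ is non-increasing in $z_2$. Every point of $M_t$ with $t>0$ is therefore joined within $M_t$ to the common edge $z_2=0$. Along this edge, $u$ is constant on the open middle third and takes a larger constant value on the outer thirds. So there are exactly two peaks. Above the middle value, $M_t$ has no point with $z_1\in(1/3,2/3)$. Hence the clusters have distance at least $1/3$, and
$$t_{12}=\begin{cases}1+\varphi(2c)=11/8&\text{if }a>0,\\ 1+\varphi(c)=16/13&\text{if }a=0.\end{cases}$$

*iii).* Let the $\xi_j$ be independent and uniform, and let $Q_f^n$ be the resulting mixture of the laws $P^n_{F,f}$. Condition on the $n$ triples $(z_1,z_2,b)$. Their $z_2$-values are almost surely distinct and positive. Given $\xi_j$ for $j>n+1$, the vector of the $n$ values of $F$ is an invertible affine image of $(\xi_2,\dots,\xi_{n+1})$, by Vandermonde's determinant. This vector therefore has a Lebesgue density.

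Changing $f$ only translates the vector of observed heights. By continuity of translations in $L^1$ and dominated convergence, there is a $\theta_n>0$ such that
$$\|f-\tilde f\|_\infty\le\theta_n\quad\Longrightarrow\quad\sup_E|Q_f^n(E)-Q^n_{\tilde f}(E)|\le1/4.\tag{10}$$

Suppose that estimators $\hat T_n$ are consistent on $\mathcal P$. By dominated convergence, $Q_f^n(\hat T_n>1.3)$ tends to $1$ if $a>0$, and to $0$ if $a=0$.

Fix a smooth convex $\chi$ that vanishes on $(-\infty,0]$ and is positive elsewhere. We construct functions
$$f_j:=\sum_{i=1}^j\beta_i\,\chi(\cdot-2^{-i})$$
and sample sizes $n_1<n_2<\dots$ recursively. At step $j$, choose $\beta_j>0$ so small that the new summand has $C^{j+1}$-norm on $[0,1]$ at most
$$2^{-j-1}\min\{1,\theta_{n_1},\dots,\theta_{n_{j-1}}\}.$$
The zero set of $f_j$ is $[0,2^{-j}]$. We can therefore choose $n_j$ with $Q^{n_j}_{f_j}(\hat T_{n_j}>1.3)\ge3/4$.

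The limit $f:=\lim_jf_j$ is smooth and convex, has $C^2$-norm at most $1/2$, and vanishes only at $0$. Moreover, $\|f-f_j\|_\infty\le\theta_{n_j}$. By (10), $Q_f^{n_j}(\hat T_{n_j}>1.3)\ge1/2$ for every $j$. Since $a=0$ for this $f$, these probabilities must tend to zero, which is a contradiction. ■
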